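# SHARP LIMITS OF SQUARED GAUSSIAN PROCESS PRIORS FOR SHAPE-RESTRICTED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies priors that enforce a shape restriction by writing the regression function as a quadratic form in a Gaussian process, as when a derivative is the square of the process. The mean, the covariance and the form are arbitrary and may depend on the sample size $n$. We assume a regular grid and normal errors of known variance, and measure worst-case squared error. For bounded monotone functions of $d\ge2$ predictors, the best rate attainable by such a prior is $(\log n)^{-1/(d-1)}$, although the minimax rate is polynomial. The rate remains logarithmic on Hölder balls of every finite order. If the partial derivatives are also bounded away from zero, it changes from logarithmic to nearly minimax at smoothness $(d+1)/2$. With one predictor, the best rates are $n^{-1/2}$ for bounded monotone functions and $n^{-3/4}$ for those that are also convex and Lipschitz, against minimax rates of $n^{-2/3}$ and $n^{-4/5}$. The lower bounds persist, up to logarithms when $d=1$, under any hyperprior on a family of processes with polynomial covering number. For univariate cosine-series priors they hold under every hyperprior.

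*Key words and phrases:* Convex regression, lower bound, multivariate isotonic regression, posterior contraction, quadratic form, random access code, spectral representation.

## 1. Introduction

The direction of an effect is often known when its functional form is not. Toxicity rises with the dose of each drug in a combination, and output rises with each factor of production. Lenk and Choi (2017) built such knowledge into a prior by modeling the first or second derivative of the regression function as a squared Gaussian process. The restriction then holds exactly, while the Gaussian coefficients remain unconstrained. They proved posterior consistency, and listed convergence rates and an extension to several predictors as open directions. This paper asks how accurate that approach can be when the process and the manner of squaring it are chosen in the best possible way.

The frequentist benchmarks are known. In squared error, the minimax rates are $n^{-2/3}$ for monotone and $n^{-4/5}$ for convex functions of one variable (Zhang (2002), Guntuboyina and Sen (2015), Bellec (2018)). For monotone functions of $d\ge2$ variables the rate is $n^{-1/d}$ up to logarithms (Han et al. (2019)). Bayesian alternatives to squaring include conditioning a Gaussian law on the restriction (Maatouk and Bay (2017), Jensen (2026)) and projecting an unrestricted posterior (Lin and Dunson (2014), Wang and Ghosal (2023)). For quadratic models of nonnegative functions, Marteau-Ferey, Bach and Rudi (2020) proved universal approximation, and Grant and Leslie (2019) bounded posterior rates from above.

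Lower bounds for Gaussian process posteriors go back to Castillo (2008). The closest results to ours are those of Agapiou and Wang (2024) and Giordano, Ray and Schmidt-Hieber (2022), which cover all Gaussian priors at once. They use the linearity of the posterior mean, together with limitations of linear estimators of the kind found by Donoho and Johnstone (1998). Ročková and Rousseau (2024) treated particular hierarchical Gaussian priors. After squaring, the posterior mean is nonlinear and the posterior need not be log-concave, so a different argument is required.

Our main result is that the approach breaks down with several predictors. Every quadratic form in a Gaussian process that guarantees monotonicity has a logarithmic worst-case rate, and we find the optimal exponent. The obstruction is the one behind Nayak's (1999) bound for quantum random access codes; the use of trace-norm inequalities for such bounds appears in Ben-Aroya, Regev and de Wolf (2008). With one predictor, the best attainable rate equals that of a regression spline that ignores the restriction. Both results rest on an inequality that bounds the effective dimension of the latent process whenever the posterior is accurate at a single function.

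Section 2 defines the priors. Section 3 treats several predictors, Section 4 treats one predictor, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2. Squared Gaussian Process Regression

Let $\mathcal X=\{0,1/k,\dots,1\}^d$ and $n=k^d$, so that the sample size is between $n$ and $2^dn$. We observe
$$Y(x)=f_0(x)+e(x),\qquad x\in\mathcal X,\tag{2.1}$$
with independent $N(0,1)$ errors. Write $\|g\|^2=\sum_{x\in\mathcal X}g(x)^2$ and $\|g\|_n^2=\|g\|^2/n$.

Let $\mathcal C_1$ be the cone of functions on $[0,1]^d$ that are nondecreasing in every coordinate, and let $\mathcal F_1=\{f\in\mathcal C_1:|f|\le1\}$. For $d=1$ we also use the cone $\mathcal C_2$ of nondecreasing convex functions, and its subset $\mathcal F_2$ with $|f|\le1$ and Lipschitz constant at most 1. The index $q\in\{1,2\}$ refers to these two cases.

For a prior $\Pi$ with posterior mean $\hat f$, we say that *the error at $f_0$ is at least $\varepsilon^2$* if
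$$E\,\Pi(\|f-f_0\|_n^2\le\varepsilon^2\mid Y)\le2e^{-n\varepsilon^2}\quad\text{and}\quad E\|\hat f-f_0\|_n^2\ge\varepsilon^2.\tag{2.2}$$
Upper bounds are stated for the posterior risk
$$\mathcal R(\Pi,f_0)=E\int\|f-f_0\|_n^2\,d\Pi(f\mid Y),$$
which controls both the contraction rate and the risk of $\hat f$.

### 2.1. Quadratic forms

Let $H$ be a separable real Hilbert space. Let $B$ be a symmetric bilinear map from $H\times H$ to functions on $[0,1]^d$ such that, for all $z\in H$,
$$B(z,z)\in\mathcal C_q,\qquad\int B(z,z)(x)\,dx=0,\qquad\sup_x|B(z,z)(x)|\le\|z\|_H^2.\tag{2.3}$$
The second condition identifies the intercept, and the third fixes the scale. A *squared Gaussian prior* is the law of
$$f=u+B(Z,Z).\tag{2.4}$$
Here $Z$ is Gaussian in $H$, with any mean $m$ and any covariance $\Sigma$. The term $u$ is independent of $Z$ and has any distribution. It is a constant if $q=1$ and a nondecreasing affine function if $q=2$. All ingredients may depend on $n$.

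The increasing and the increasing convex models of Lenk and Choi (2017) have $H=L^2[0,1]$ and
$$B(z,z)(x)=\int_0^1\Big\{(x-t)_+^{q-1}-\frac{(1-t)^q}{q}\Big\}z(t)^2\,dt,\tag{2.5}$$
where $(x-t)_+^0=I(x\ge t)$. The definition also covers sums of dependent squares, additive models, and mixtures of arbitrary bounded monotone functions with weights $Z(t)^2$. Taking $Z=(1,\xi)$ covers every mean-centered quadratic polynomial in a Gaussian vector $\xi$ whose values lie in $\mathcal C_q$.

### 2.2. Hyperpriors

A *hierarchical* prior draws $\eta$ from an arbitrary distribution and then applies (2.4), with $m$, $\Sigma$ and the law of $u$ depending on $\eta$. It has *complexity $K$* if the hyperparameter space is a union of $K$ groups, within each of which
$$\|m_\eta-m_{\eta'}\|_H+\|\Sigma_\eta-\Sigma_{\eta'}\|_1\le n^{-5},\tag{2.6}$$
where $\|\cdot\|_1$ is the trace norm.

A single prior (2.4) has $K=1$. Any mixture of $K$ such priors has complexity $K$, by taking a direct sum of the spaces. If $\eta$ ranges over a subset of $\mathbb R^p$ with polynomial diameter, and $(m_\eta,\Sigma_\eta)$ has a polynomial Lipschitz constant in these norms, then $\log K=O(p\log n)$.

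## 3. Monotone Functions of Several Predictors

Let $d\ge2$ and $q=1$. For $\beta\ge1$ and a fixed, sufficiently large $L$, set
$$\mathcal F^\beta=\{f\in\mathcal F_1:\|f\|_{C^\beta}\le L\},\qquad\mathcal F^\beta_+=\{f\in\mathcal F^\beta:\partial_jf\ge1/L\text{ for all }j\}.$$
Throughout, positive constants $c,C,\gamma,n_0$ depend only on $d,q,\beta,L$, unless stated otherwise.

### 3.1. Logarithmic lower bounds

**Theorem 1.** *There are $c,\gamma,n_0$ with the following property. Let $n\ge n_0$, let $\Pi$ be a hierarchical squared Gaussian prior of complexity $K\le\exp(n^\gamma)$, and put $N=\log(nK)$.*

*(a) The error at some $f_0\in\mathcal F_1$ is at least $cN^{-1/(d-1)}$.*

*(b) For every $\beta\ge1$, the error at some $f_0\in\mathcal F^\beta$ is at least $cN^{-2\beta/(d-1)}$.*

*(c) For $1\le\beta<(d+1)/2$, the error at some $f_0\in\mathcal F^\beta_+$ is at least $cN^{-2\beta/(d+1-2\beta)}$.*

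With two predictors and $K$ polynomial in $n$, the worst-case squared error on $\mathcal F_1$ is therefore at least of order $1/\log n$. Least squares attains $n^{-1/2}$ up to logarithms.

The idea is as follows. At resolution $h$, a monotone function can record a separate sign on each of about $h^{1-d}$ diagonals of the cube. Under (2.4), each sign is read by a quadratic form in $Z$, and monotonicity bounds all these forms by the total rise of the function. Vectors in $\mathbb R^D$ can record only $O(\log D)$ signs in this way. An accurate posterior, on the other hand, forces the effective dimension $D$ to be polynomial in $n$.

### 3.2. Attainable rates

The next result shows that the rate in (a), the threshold in (c), and the restriction to quadratic forms are all essential.

**Theorem 2.** *Let $n\ge n_0$.*

*(a) Some squared Gaussian prior satisfies $\sup_{\mathcal F_1}\mathcal R(\Pi,f_0)\le C(\log n)^{-1/(d-1)}$.*

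*(b) If $\beta>(d+1)/2$, some squared Gaussian prior satisfies $\sup_{\mathcal F^\beta_+}\mathcal R(\Pi,f_0)\le C(\log n/n)^{2\beta/(2\beta+d)}$.*

*(c) Some prior on $\mathcal C_1$, under which $f$ is a polynomial of degree four in Gaussian variables, satisfies $\sup_{\mathcal F_1}\mathcal R(\Pi,f_0)\le C(\log n/n)^{1/(d+1)}$.*

The rate in (b) is the usual minimax rate up to the logarithm.

## 4. Monotone and Convex Functions of One Predictor

### 4.1. Arbitrary Gaussian processes

**Theorem 3.** *Let $d=1$, $q\in\{1,2\}$ and $n\ge n_0$.*

*(a) For every hierarchical squared Gaussian prior of complexity $K\le\exp(n^{1/100})$, the error at some $f_0\in\mathcal F_q$ is at least*
$$c\,n^{-(2q-1)/(2q)}(1+\log K)^{-(q+1)}.$$

*(b) Some squared Gaussian prior satisfies $\sup_{\mathcal F_q}\mathcal R(\Pi,f_0)\le Cn^{-(2q-1)/(2q)}$.*

An unrestricted regression spline with $n^{1/(2q)}$ equally spaced knots also attains the rate in (b). The function in (a) has at most $1+\log K$ jumps or kinks, so restricted least squares estimates it with error $O\{(1+\log K)\log n/n\}$ (Bellec (2018)).

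### 4.2. Spectral priors

For the cosine basis $\varphi_0=1$, $\varphi_j(t)=\sqrt2\cos(\pi jt)$, no bound on complexity is needed, and the true function can be held fixed.

**Theorem 4.** *Let $B$ be given by (2.5). Given $\eta$, let $Z=\sum_j\theta_j\varphi_j$ have independent centered normal coefficients with summable variances. Suppose that $f_0\in\mathcal F_q$, and that $f_0^{(q-1)}$ has a jump in $(0,1)$ and is constant on some open interval. There are $c$ and $n_0$, depending only on $f_0$ and $q$, such that for $n\ge n_0$ and every hyperprior the error at $f_0$ is at least $cn^{-(2q-1)/(2q)}$.*

With known error variance, this includes the T Smoother, the Lasso Smoother and the exchangeable Lasso prior of Lenk and Choi (2017), with any truncation point. Their convention $\theta_0\ge0$ does not change the law of $f$.

## 5. Conclusion

Squaring a Gaussian process enforces a shape restriction at a cost in worst-case accuracy that no choice of covariance removes. The cost is a power of $n$ with one predictor. With several predictors it is the loss of every polynomial rate on the full monotone class.

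The results concern model (2.1). The unfavorable functions in Theorems 1 and 3 may depend on $n$ and on the prior. We have not determined the optimal exponents in Theorem 1(b) and (c), or the rate on $\mathcal F^\beta_+$ at $\beta=(d+1)/2$. The spike-and-slab version of Lenk and Choi (2017) thresholds the process and is not quadratic, so the lower bounds do not cover it.

## Supplementary Materials

### S1. Reduction to a noiseless posterior

Write $r=f-f_0$ and define
$$v(f_0)=\frac{\int\|r\|^2e^{-\|r\|^2}d\Pi}{\int e^{-\|r\|^2}d\Pi}.$$
For a hierarchical prior, $v(f_0)$ is a weighted average of the conditional values $v_\eta(f_0)$. It therefore suffices to bound every $v_\eta(f_0)$ from below.

Let $\Delta_n=n^{1/(2q+1)}\log n$ if $d=1$, and $\Delta_n=n^{1-2/(3d)}\log n$ if $d\ge2$. The first half of the next lemma is a prior-mass comparison in the manner of Castillo (2008).

**Lemma 1.** *There is a constant $C$ such that, if $\Pi$ is supported on $\mathcal C_q$, $f_0\in\mathcal F_q$ and $v(f_0)\ge V\ge C\Delta_n$, then the error at $f_0$ is at least $V/(100n)$.*

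*Proof.* Put $v=v(f_0)$ and $I_0=\int e^{-\|r\|^2}d\Pi$. Let $\bar r$ be the mean of $r$ under $I_0^{-1}e^{-\|r\|^2}d\Pi$, so that $\|\bar r\|^2\le v$. By Jensen's inequality,
$$\int e^{\langle e,r\rangle-\|r\|^2/2}d\Pi\ge I_0e^{v/2+\langle e,\bar r\rangle}.$$
The right side is at least $I_0e^{v/4}$ except with probability $e^{-v/32}$. The same integral restricted to $\{\|r\|^2\le v/32\}$ has expectation $\Pi(\|r\|^2\le v/32)\le I_0e^{v/32}$. Hence
$$E\,\Pi(\|r\|^2\le v/32\mid Y)\le2e^{-v/32}.$$
This gives the first part of (2.2), and also $n\mathcal R\ge v/40$.

For a set $\mathcal S$, let $\Delta(\mathcal S)=E\sup_{f\in\mathcal S}(\langle e,r\rangle-\|r\|^2/4)$. Suppose $\mathcal S\subset f^*+\mathcal K$ for a closed convex cone $\mathcal K$, and let $\delta=E\|\mathrm{Proj}_{\mathcal K}e\|^2$. Since $\langle e,f-f^*\rangle\le\|\mathrm{Proj}_{\mathcal K}e\|(\|r\|+\|f^*-f_0\|)$,
$$\Delta(\mathcal S)\le\delta+\sqrt\delta\,\|f^*-f_0\|.\tag{S.1}$$

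For $d=1$, split $[0,1]$ into $O(J)$ points and intervals, each of length at most $1/J$, on which $f_0^{(q-1)}$ rises by at most $2/J$. Then $f_0$ is within $2J^{-q}$ of a function $f^*$ that is a polynomial of degree less than $q$ on each piece. For $f\in\mathcal C_q$, the difference $f-f^*$ is monotone ($q=1$) or convex ($q=2$) on each piece. The cones of monotone and of convex sequences of length $j$ have $\delta\le8(1+\log j)$, and $\delta$ is additive over products (Bellec (2018), Section 1.6 and Theorem 4.1). Taking $J\asymp n^{1/(2q+1)}$ gives $\Delta(\mathcal C_q)\le C\Delta_n$. For $d\ge2$ the same bound follows by summing the univariate one over parallel lines of $\mathcal X$.

The map $Y\mapsto\hat f$ is the gradient of a convex function bounded above by $\|Y\|^2/2$, so it grows at most linearly. Its Jacobian is $\mathrm{Cov}(f\mid Y)$. Gaussian integration by parts gives
$$E\operatorname{tr}\mathrm{Cov}(f\mid Y)=E\langle e,\hat f-f_0\rangle\le\Delta(\mathcal C_q)+\tfrac14E\|\hat f-f_0\|^2.$$
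Thus $v/40\le\frac54E\|\hat f-f_0\|^2+\Delta(\mathcal C_q)$. The second part of (2.2) follows once $\Delta(\mathcal C_q)\le v/80$. ∎

### S2. The effective dimension of the latent process

In each application we give $H$ a continuous Hilbert seminorm $|\cdot|$ that controls $B$ on $\mathcal X$, factor out its null space, and complete. The process remains Gaussian, and $m$, $\Sigma$ and all operators refer to the new space.

Let $B_z$ be the linear map $z'\mapsto B(z,z')\in\mathbb R^{\mathcal X}$. For a subspace $W\subset\mathbb R^{\mathcal X}$, let $W^\perp$ denote projection onto its orthogonal complement. For a single prior (2.4), let $E_*$ be expectation under the law of $(z,u)$ reweighted by $e^{-2\|r\|^2}$.

**Proposition 1.** *Suppose that $\|B_z\|_{\rm HS}\le b|z|$ for all $z$, that $V\ge1$, and that $v(f_0)<V$. Put*
$$\lambda=b\sqrt V,\quad T=\lambda\Sigma(I+\lambda\Sigma)^{-1},\quad a=(I+\lambda\Sigma)^{-1}m,\quad\zeta=z-8B_z^*r/\lambda.$$
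*Then $E_*e^{\|r\|^2}\le e^V$. For every bounded symmetric $X$,*
$$E_*z=a+TE_*\zeta,\qquad E_*\langle z,Xz\rangle=E_*\langle Xz,a+T\zeta\rangle+\lambda^{-1}\operatorname{tr}(XT).\tag{S.2}$$
*For every $0\preceq P\preceq I$ and every subspace $W$,*
$$\operatorname{tr}(PT)\le25\big\{\lambda E_*\langle z,Pz\rangle+\dim W+16\lambda^{-1}E_*\|W^\perp B_z\|_{\rm HS}^2\big\}.\tag{S.3}$$

In particular, $E_*\|r\|^2\le V$, and each moment of $\|r\|/\sqrt V$ is bounded by an absolute constant. Note that $0\preceq T\preceq I$.

*Proof.* Jensen's inequality gives $\int e^{-2\|r\|^2}d\Pi\ge e^{-v(f_0)}\int e^{-\|r\|^2}d\Pi$, which is the first claim.

We may assume that $\Sigma$ has finite rank. Indeed, truncations of the Karhunen–Loève expansion converge almost surely and in all moments, and their covariances converge in trace norm. Since $\|r\|^pe^{-\|r\|^2}$ is bounded, $v(f_0)$ and all terms above converge.

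The gradient of $2\|r\|^2$ in $z$ is $8B_z^*r$. For an affine vector field $g$, Gaussian integration by parts gives
$$E_*\langle z-m+8\Sigma B_z^*r,\,g(z)\rangle=\operatorname{tr}(\Sigma\,Dg).$$
Also $(I+\lambda\Sigma)^{-1}(z-m+8\Sigma B_z^*r)=z-a-T\zeta$. Taking $g$ constant, and then $g(z)=(I+\lambda\Sigma)^{-1}Xz$, proves (S.2).

For (S.3), restrict all quadratic forms to the range of $\Sigma$. We condition on an auxiliary observation, a device from stochastic localization (El Alaoui and Montanari (2022)). Let $y=z+\lambda^{-1/2}\xi$, with $\xi$ independent and standard normal on that range. Let $m_y$ and $C_y$ be the conditional mean and covariance of $z$. Comparing $m_y$ with the predictor $y$ shows that $E_*C_y\preceq\lambda^{-1}I$.

Given $(u,y)$, the negative log density $U$ of $z$ satisfies
$$\nabla^2U\preceq\Sigma^{-1}+(\lambda+8b\|r\|)I+16B_z^*B_z.$$
Integrating by parts in $z$ and then averaging over $u$ gives
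$$E_*\{\nabla U(z-m_y)^\top\mid y\}=I,\qquad E_*(\nabla U\nabla U^\top\mid y)=E_*(\nabla^2U\mid y).$$
The matrix Cauchy–Schwarz inequality yields $C_y\succeq\{E_*(\nabla^2U\mid y)\}^{-1}\succeq(A_y+M_y)^{-1}$, where
$$A_y=\Sigma^{-1}+\{\lambda+8bE_*(\|r\|\mid y)\}I+16E_*(B_{z-m_y}^*B_{z-m_y}\mid y),\qquad M_y=16B_{m_y}^*B_{m_y}.$$
By the symmetry of $B$, for each fixed $z'$,
$$E_*\|B_{z-m_y}z'\|^2=E_*\|B_{z'}(z-m_y)\|^2\le b^2|z'|^2/\lambda\le\lambda|z'|^2.$$
Hence $E_*A_y\preceq\Sigma^{-1}+25\lambda I$. Operator convexity of the inverse gives $E_*A_y^{-1}\succeq T/(25\lambda)$.

Write $M_y=M'+M''$, with $M''=16B_{m_y}^*W^\perp B_{m_y}$. Then $M'\succeq0$ has rank at most $\dim W$. As $A_y\succeq\lambda I$, adding $M'$ lowers the inverse by a positive matrix of trace at most $\dim W/\lambda$. Adding $M''$ lowers it by a further positive matrix of trace at most $\operatorname{tr}M''/\lambda^2$. Therefore
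$$E_*\langle z,Pz\rangle\ge E_*\operatorname{tr}(PC_y)\ge\frac{\operatorname{tr}(PT)}{25\lambda}-\frac{\dim W}{\lambda}-\frac{E_*\operatorname{tr}M''}{\lambda^2}.$$
Finally, $E_*\operatorname{tr}M''\le16E_*\|W^\perp B_z\|_{\rm HS}^2$ by Jensen's inequality. ∎

For two Gaussian laws and the same $\lambda$, the resolvent identity gives
$$\|T-T'\|_1\le\lambda\|\Sigma-\Sigma'\|_1,\qquad|a-a'|\le|m-m'|+\lambda|a|\,\|\Sigma-\Sigma'\|_1.\tag{S.4}$$

### S3. Proof of Theorem 1

*Step 1: a family of true functions.* Let $h=s/k$ be small, with $s$ a large integer, and let $2dh\le w\le d$. Put
$$\ell(x)=\sum_j(x_j-\tfrac12),\qquad g=\max\{-1,\min(1,\ell/w)\}.$$
Consider the cubes of the lattice $h\mathbb Z^d$ contained in $[1/4,3/4]^d\cap\{|\ell|\le w\}$. Their number is $M\asymp wh^{-d}$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ that is odd under $x_1\mapsto1-x_1$, with $|\psi|\le1$ and $|\partial_j\psi|\le1$. Let $\psi_i$ be its translate and dilate to cube $i$. For $\sigma\in\{-1,1\}^M$, $0<\alpha\le1/2$ and $0<\tau\le h/(2w)$, define
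$$f_\sigma=\alpha\Big(g+\tau\sum_i\sigma_i\psi_i\Big)\in\mathcal F_1,\qquad V=c_1\alpha^2\tau^2wn.$$
Here $c_1$ is a small constant, so $V\le\alpha^2n$. Assume $V\ge1$. Call $(\eta,\sigma)$ *good* if $v_\eta(f_\sigma)<V$. We show that some $\sigma$ belongs to no good pair, provided that
$$(\tau w)^2h^{-d-1}\ge C_1N\tag{S.5}$$
for a large constant $C_1$.

*Step 2: reading the signs.* Let $\Gamma_i(\phi)=s^{-d}\sum_{x\in\mathcal X}\psi_i(x)\phi(x)$. This functional vanishes on constants. For monotone $\phi$, its absolute value is at most the rise of $\phi$ from the lowest to the highest corner of cube $i$.

Group the cubes into chains, putting two cubes together when they differ by a multiple of $h(1,\dots,1)$. There are $R\le Ch^{1-d}$ chains. Let $x^-$ and $x^+$ be the lowest and highest design points in $[1/4,3/4]^d$. Telescoping along any chain $\mathfrak c$ gives
$$\sum_{i\in\mathfrak c}|\Gamma_i(\phi)|\le\phi(x^+)-\phi(x^-),\qquad\phi\in\mathcal C_1.\tag{S.6}$$

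With $\phi=B(z,z)$, use the seminorm
$$|z|^2=\alpha^{-1}\big[\phi(x^+)-\phi(x^-)+n^{-1/2}\{\phi(\mathbf 1)-\phi(\mathbf 0)\}\big].$$
Define the symmetric operator $X_\sigma$ by $\langle z,X_\sigma z\rangle=\alpha^{-1}\sum_i\sigma_i\Gamma_i(\phi)$. By (S.6), $X_\sigma=\sum_{\mathfrak c}X_{\mathfrak c}$, where $X_{\mathfrak c}$ is linear in the signs of chain $\mathfrak c$ and $\|X_{\mathfrak c}\|_{\rm op}\le1$.

Since $\int\phi=0$, we have $\sup|\phi|\le\phi(\mathbf1)-\phi(\mathbf0)\le\sqrt n|z|^2$. Thus Proposition 1 applies with $b=2^{d/2}n$.

*Step 3: consequences of being good.* At least $cn$ design points lie above $x^+$, and at least $cn$ lie below $x^-$. Averaging the monotone function $f=f_\sigma+r$ over them gives $f(x^+)-f(x^-)\le4\alpha+C\|r\|/\sqrt n$. Also $f(\mathbf1)-f(\mathbf0)\le4\alpha+2\|r\|$. Hence
$$|z|^2\le C+C\|r\|/(\alpha\sqrt n)\le C+C\|r\|/\sqrt V.$$
Moreover, $|\zeta|\le(1+8\|r\|/\sqrt V)|z|$. For a good pair, Proposition 1 with $P=I$ and $W=\mathbb R^{\mathcal X}$ therefore gives
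$$E_*|z|^2+E_*|\zeta|^2+|a|\le C,\qquad\operatorname{tr}T\le C\lambda\le Cn^{3/2}.\tag{S.7}$$

Next, $\Gamma_i(\psi_i)\ge c$, and $|\sum_i\sigma_i\Gamma_i(r)|\le(M/s^d)^{1/2}\|r\|$ with $s^d=nh^d$. Since $\Gamma_i(B(z,z))=\Gamma_i(f_\sigma+r)$,
$$E_*\langle z,X_\sigma z\rangle\ge(c-C\sqrt{c_1})\tau M-\Big|\sum_i\sigma_i\Gamma_i(g)\Big|.$$
Fix $c_1$ small. By (S.2) and (S.7), every good pair satisfies
$$\Psi_\eta(\sigma):=|X_\sigma a|+\|X_\sigma T\|_{\rm op}+\frac{|\operatorname{tr}(X_\sigma T)|}{\lambda}+\Big|\sum_i\sigma_i\Gamma_i(g)\Big|\ge c\tau M.\tag{S.8}$$
Here $a$ and $T$ depend on $\eta$ but not on $\sigma$.

*Step 4: few signs can be good.* From each of the $K$ groups that contains the hyperparameter of a good pair, select one such hyperparameter $\eta_0$. Its $a$ and $T$ satisfy (S.7). Since $|z|^2\le C\sqrt n\|z\|_H^2$, relations (2.6) and (S.4) give $|\Psi_\eta-\Psi_{\eta_0}|\le CRn^{-3}\le1$ throughout the group.

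Take $\sigma$ uniformly at random. Each of the four terms of $\Psi_{\eta_0}$ is the norm of a sum of $R$ independent symmetric summands, each of norm at most $C$. The first, third and fourth terms have expectation at most $C\sqrt R$.

For the second term we use the following consequence of Ball, Carlen and Lieb (1994). For Schatten norms with $p\ge2$, fixed operators $A_j$ and independent uniform signs $\epsilon_j$,
$$E\Big\|\sum_j\epsilon_jA_j\Big\|_p^2\le(p-1)\sum_j\|A_j\|_p^2.$$
Insert an independent sign for each chain and take $p=\log n$. Since $\|X_{\mathfrak c}T\|_p\le(\operatorname{tr}T)^{1/p}\le C$, we obtain $E\Psi_{\eta_0}\le C\sqrt{R\log n}$.

Changing the signs in one chain changes $\Psi_{\eta_0}$ by at most $C$. The bounded differences inequality (McDiarmid (1989)) gives
$$P(\Psi_{\eta_0}>E\Psi_{\eta_0}+t)\le e^{-ct^2/R}.$$
By a union bound, some $\sigma$ has $\Psi_{\eta_0}(\sigma)\le C\sqrt{RN}$ for all selected $\eta_0$. If $C_1$ is large, (S.5) and (S.8) show that this $\sigma$ is in no good pair. Hence $v(f_\sigma)\ge V$.

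*Step 5: choice of parameters.* With $c_0$ a small constant, use the following values.

| Part | $w$ | $\tau$ | $\alpha$ | Order of $h$ | Order of $V/n$ |
|---|---|---|---|---|---|
| (a) | $2dh$ | $1/(4d)$ | $1/2$ | $N^{-1/(d-1)}$ | $h$ |
| (b) | $d$ | $h/(2d)$ | $c_0h^{\beta-1}$ | $N^{-1/(d-1)}$ | $h^{2\beta}$ |
| (c) | $d$ | $c_0h^\beta$ | $1/2$ | $N^{-1/(d+1-2\beta)}$ | $h^{2\beta}$ |

In (b) and (c), $g$ is linear and the bumps have $C^\beta$ norm at most $C\alpha\tau h^{-\beta}\le Cc_0$. In (c), $\partial_jf_\sigma\ge1/(4d)$. So $f_\sigma$ lies in the required class.

A sufficiently small constant factor in $h$ ensures (S.5). If $\gamma$ is small, then $kh\to\infty$, so $kh$ can be taken to be an integer, and $V/\Delta_n\to\infty$. Lemma 1 completes the proof. ∎

### S4. Proofs of Theorems 3(a) and 4

Let $d=1$ and $x_i=i/n$. To control the endpoints, define
$$\omega_i=\{\min(i,n+1-i)/n\}^{1/4},\qquad\Lambda(\phi)=\sum_{i=1}^n\omega_i\{\phi(x_i)-\phi(x_{i-1})\},$$
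and write $\Lambda_z=\Lambda(B(z,z))$.

**Lemma 2.** *Suppose that $\Lambda_z\le|z|^2$ for all $z$. Then Proposition 1 applies with $b=\sqrt{2n}$. If $f_0\in\mathcal F_q$, $n^{1/5}\le V\le\sqrt n$ and $v(f_0)<V$, then $E_*\Lambda_z+E_*|\zeta-z|^2\le C$, and for $0\preceq P\preceq I$,*
$$\operatorname{tr}(PT)\le C\{\lambda E_*\langle z,Pz\rangle+V\},\tag{S.9}$$
$$E_*\langle z,Pz\rangle\le C\{\langle a,Pa\rangle+(1+E_*|z|^2)\operatorname{tr}(PT)\}.\tag{S.10}$$

*Proof.* Let $P_i\succeq0$ represent the $i$th summand of $\Lambda_z$, so that $\sum_iP_i\preceq I$. Let $s_i=I(x\ge x_i)$, with $s_{n+1}=0$. If $W$ contains the constants and $t_i=W^\perp s_i/\omega_i$, then $W^\perp B_zz'=\sum_i\langle P_iz,z'\rangle t_i$. By the Cauchy–Schwarz inequality,
$$\|W^\perp B_z\|_{\rm HS}^2=\sum_x\Big|\sum_it_i(x)P_iz\Big|^2\le\sum_i\|t_i\|^2\langle z,P_iz\rangle\le\Lambda_z\max_i\|t_i\|^2.\tag{S.11}$$

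When $W$ consists of the constants, $\|t_i\|^2\le n$. A monotone $\phi$ with $\int\phi=0$ satisfies $|\sum_i\phi(x_i)|\le\phi(1)-\phi(0)\le n^{1/4}\Lambda(\phi)$. By polarization, the constant component of $B_z$ has squared norm at most $\Lambda_z$. Thus $\|B_z\|_{\rm HS}^2\le2n\Lambda_z$.

With $\omega_0=\omega_{n+1}=0$, we have $\sum_i(\omega_{i+1}-\omega_i)^2\le Cn^{-1/2}$. Since $u$ is nondecreasing, summation by parts gives
$$\Lambda_z\le\Lambda(f)\le2+Cn^{-1/4}\|r\|.$$
Hence $\Lambda_z$ has bounded moments, and so does $|\zeta-z|\le8\Lambda_z^{1/2}\|r\|/\sqrt V$.

Let $\rho=\lceil V\rceil$. Let $W$ be spanned by the $s_i$ and $s_{n+1-i}$ with $i=\lceil nj^2/\rho^2\rceil$, $0\le j\le\rho$. Every $i\le(n+1)/2$ is within $2\sqrt{ni}/\rho=2n\omega_i^2/\rho$ of such an index. By symmetry, $\|t_i\|^2\le2n/\rho$ for all $i$. By (S.11), the last two terms in (S.3) total at most $CV+C\sqrt{n/V^3}\le CV$. This proves (S.9).

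For (S.10), take $X=P$ in (S.2), apply the Cauchy–Schwarz inequality, and use $\|P^{1/2}T\|_{\rm op}^2\le\operatorname{tr}(PT)$. ∎

For $1\le i<n$, let $\mu_\phi$ put the following mass at $x_i$: $\phi(x_i)-\phi(x_{i-1})$ if $q=1$, and $n\{\phi(x_{i+1})-2\phi(x_i)+\phi(x_{i-1})\}$ if $q=2$. Since $\mu_u=0$, we have $\mu_f(G)=\langle z,P_Gz\rangle$ for an operator $P_G\succeq0$ that is additive in $G$.

Suppose $G$ is a union of $j$ intervals whose closed $\delta$-neighborhood $G^\delta$ lies in $(0,1)$. Mollifying an indicator gives a smooth $\chi$ with $I_G\le\chi\le I_{G^\delta}$ and $\int(\chi^{(q)})^2\le Cj\delta^{1-2q}$. The squares of its $q$th differences on the grid sum to at most $Cn^{1-2q}\int(\chi^{(q)})^2$. Summation by parts therefore yields
$$\mu_f(G)\le\mu_{f_0}(G^\delta)+C(j\delta^{1-2q}/n)^{1/2}\|r\|.\tag{S.12}$$
The same inequality holds with $f$ and $f_0$ interchanged.

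*Proof of Theorem 3(a).* Use $|z|^2=\Lambda_z$. Then $P_{[1/4,3/4]}\preceq CI$. For $q=2$, this holds because the mass is bounded by the slope near $3/4$, and $\Lambda$ controls that slope by convexity.

Put $N=1+\lfloor\log K\rfloor$ and $V=c_1n^{1/(2q)}N^{-(q+1)}$. For large $n$, this $V$ meets the size conditions of Lemmas 1 and 2. Divide $[1/4,3/4)$ into $N$ equal blocks. Divide the blocks into cells of a common length $h\in[n^{-1/(2q)},2n^{-1/(2q)}]$, and mark a design point in the middle third of each cell. For a set $S$ containing one marked point from each block, let
$$f_S(x)=N^{-1}\sum_{t\in S}(x-t)_+^{q-1}.$$
Call $(\eta,S)$ good if $v_\eta(f_S)<V$. Define the measure $\pi_\eta(G)=\langle a,P_Ga\rangle+\operatorname{tr}(P_GT)$.

If $(\eta,S)$ is good and the cell $G$ meets $S$, then (S.12) gives
$$E_*\mu_f(G)\ge\frac1N-C(h^{1-2q}V/n)^{1/2}\ge\frac1{2N}$$
for small $c_1$. By (S.10), $\pi_\eta(G)\ge2c_2/N$, where $c_2$ does not depend on $c_1$.

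In each group that has a good pair, fix one, say $(\eta_0,S_0)$. It has $|a|\le C$ by (S.2). Call a cell *heavy* if $\pi_{\eta_0}(G)\ge c_2/N$. By (2.6) and (S.4), for every good pair $(\eta,S)$ of the group, all cells meeting $S$ are heavy.

Let $F$ be the union of the cells at distance greater than $1/(100N)$ from $S_0$. At $(\eta_0,S_0)$, inequality (S.12) gives $E_*\mu_f(F)\le CN^q\sqrt{V/n}$. By (S.9), $\pi_{\eta_0}(F)\le CN^qV$. So $F$ contains at most $CN^{q+1}V$ heavy cells. The proportion of heavy cells overall is at most
$$0.04+4Nh+CN^{q+1}Vh\le0.04+4Nh+Cc_1\le e^{-1}$$
for small $c_1$ and large $n$.

By the arithmetic–geometric mean inequality over the blocks, a uniformly chosen $S$ meets only heavy cells with probability at most $e^{-N}$. Since $Ke^{-N}<1$, some $S$ belongs to no good pair. Lemma 1 applies to $f_S$. ∎

*Proof of Theorem 4.* Use the $L^2[0,1]$ norm, whose square dominates $\Lambda_z$. Constants may now depend on $f_0$. Let $h=n^{-1/(2q)}$ and $V=c_1/h$ with $c_1\le1$, and suppose that $v_\eta(f_0)<V$ for some $\eta$.

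Here $a=0$ and $T$ is diagonal in the cosine basis. For an interval $G$, the operator $P_G$ is multiplication by a function with values in $[0,1]$. That function equals $I_G$ except within $2/n$ of the endpoints of $G$.

Choose a closed interval $F$ inside the interval where $f_0^{(q-1)}$ is constant. By (S.12) and (S.9), $\operatorname{tr}(P_FT)\le CV$. The integrals of $\varphi_j^2$ over a fixed interval are bounded below uniformly in $j$, so $\operatorname{tr}T\le CV$. Since $\varphi_j^2\le2$, inequality (S.10) now gives, for every function $0\le p\le1$,
$$E_*\int pz^2\le CV(1+E_*|z|^2)\int p.\tag{S.13}$$

By (S.12), $E_*\mu_f([2h,1-2h])\le C$. Applying (S.13) to the remaining mass gives
$$E_*|z|^2\le C+Cc_1(1+E_*|z|^2).$$
The expectation is finite, so $E_*|z|^2\le C$ when $c_1$ is small.

Let $G=[t_0-h,t_0+h]$, where $f_0^{(q-1)}$ jumps by $\kappa>0$ at $t_0$. By (S.12) and (S.13),
$$\kappa\le\mu_{f_0}(G)\le E_*\mu_f(G^h)+C\sqrt{c_1}\le Cc_1+C\sqrt{c_1}.$$
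This is false for small $c_1$. Hence $v_\eta(f_0)\ge V$ for every $\eta$, and Lemma 1 applies. ∎

### S5. Proofs of Theorems 2 and 3(b)

**Lemma 3.** *(i) If $\Pi$ is supported in a linear space of dimension $D\ge1$ that contains $f^*$, then*
$$n\mathcal R(\Pi,f_0)\le C\{D+\|f^*-f_0\|^2-\log\Pi(\|f-f^*\|\le1)\}.$$

*(ii) Let $f=u+\sum_{j\le D}X_jg_j$, where $u$ is standard normal, the $X_j$ are standard exponential, and all are independent. If $f^*=u^*+\sum_jX_j^*g_j$ with $X_j^*\ge0$, then*
$$n\mathcal R(\Pi,f_0)\le C\Big\{D+\|f^*-f_0\|^2+(u^*)^2+\sum_jX_j^*\Big\}.$$

If the $g_j\in\mathcal C_q$ are mean-centered and bounded by 1, the prior in (ii) has the form (2.4). Indeed, each $X_j$ is a sum of two squared $N(0,1/2)$ variables.

*Proof.* (i) The posterior minimizes $\int(\|r\|^2/2-\langle e,r\rangle)\,d\rho+\mathrm{KL}(\rho\|\Pi)$ over probability measures $\rho$. Compare it with $\Pi$ conditioned on $\|f-f^*\|\le1$, and take expectations. With $\mathcal S$ the linear space, this gives
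$$n\mathcal R/4\le\Delta(\mathcal S)+1+\|f^*-f_0\|^2-\log\Pi(\|f-f^*\|\le1).$$
Now apply (S.1) with $\delta\le D$.

(ii) Write $\vartheta=(u,X)$. The posterior potential is $U=\|f-Y\|^2/2+p(\vartheta)$, where $p(\vartheta)=u^2/2+\sum_jX_j$ is convex and nonnegative. Integration by parts gives $E(\langle\nabla U,\vartheta-\vartheta^*\rangle\mid Y)\le D+1$, since the boundary terms at $X_j=0$ are nonpositive. By convexity of $p$,
$$E(\langle f-Y,f-f^*\rangle\mid Y)\le D+1+p(\vartheta^*).$$
It follows that
$$E(\|f-f^*\|^2\mid Y)\le2\{D+1+p(\vartheta^*)\}+\|\mathrm{Proj}(Y-f^*)\|^2,$$
where the projection is onto the span of $1,g_1,\dots,g_D$. The last term has expectation at most $D+1+\|f^*-f_0\|^2$. ∎

*Step approximation.* Partition $[0,1]^d$ into $J^d$ equal cells, with $J\le k$. For $f_0\in\mathcal F_1$, let $f^*$ take on each cell the value of $f_0$ at its lowest corner. The rises of $f_0$ across the cells sum to at most 2 along each of $O(J^{d-1})$ diagonal chains. Each cell has $O(n/J^d)$ design points, so
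$$\|f^*-f_0\|^2\le Cn/J.\tag{S.14}$$

*Proof of Theorem 2(a).* Let the $g_j$ be the centered versions of all monotone indicators of unions of cells. Each of the $J^{d-2}$ planar slices admits at most $\binom{2J}{J}$ such sets, so $D\le4^{J^{d-1}}$. Decomposing $f^*$ into its level sets represents it with $\sum_jX_j^*\le2$ and $|u^*|\le1$. Choose $J\asymp(\log n)^{1/(d-1)}$ with $D\le\sqrt n$, and apply Lemma 3(ii) and (S.14). ∎

*Proof of Theorem 3(b).* Let the $g_j$ be the centered versions of $(x-j/J)_+^{q-1}$, $0\le j<J$. For $q=1$, use (S.14). For $q=2$, let $f^*$ interpolate $f_0$ linearly at the multiples of $1/J$. On each cell the error is at most $1/J$ times the rise of $f_0'$, so $\|f^*-f_0\|^2\le Cn/J^3$. In both cases $\sum_jX_j^*\le2$ and $|u^*|\le1$. Apply Lemma 3(ii) with $J\asymp n^{1/(2q)}$. ∎

*Proof of Theorem 2(b).* Choose $s>(d-1)/2$ and $\beta'$ with $s+1<\beta'<\beta$. Let $\mathcal T_J$ be the space of real trigonometric polynomials with period 2 and degree at most $J$ in each variable.

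For $p\in\mathcal T_J$, let $S_jp(t)$ be a fixed multiple of the squared periodic Sobolev $H^s$ norm of $\partial_jp$ on the slice $x_j=t$. This is a quadratic form in $p$ and a trigonometric polynomial of degree at most $2J$ in $t$. On a slice, $C^{\beta'-1}\subset H^s\subset L^\infty$. The multiple can therefore be chosen, independently of $J$, so that
$$\frac L2\{\partial_jp(x)\}^2\le S_jp(x_j)\le C\|p\|_{C^{\beta'}}^2.$$

By the Arzelà–Ascoli theorem, $\mathcal F^\beta_+$ contains a finite $\rho$-net $\{f_l\}$ in the $C^{\beta'}$ norm, where $\rho$ is a small constant. Let $z$ consist of scalars $t_l$, polynomials $p_l\in\mathcal T_J$, and complex univariate trigonometric polynomials $y_1,\dots,y_d$ of degree at most $2J$. With $\ell$ as in S3, define the quadratic map
$$Q(z)(x)=\sum_l\Big[t_l^2\Big\{f_l(x)-\frac{\ell(x)}{2L}\Big\}+t_lp_l(x)\Big]+\sum_j\int_{1/2}^{x_j}\Big\{\sum_lS_jp_l(t)+|y_j(t)|^2\Big\}dt.$$
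It is monotone for every $z$, because
$$\partial_jQ(z)\ge\sum_l\frac{(t_l+L\,\partial_jp_l)^2}{2L}\ge0.$$
Put $B(z,z)=Q(z)-\int Q(z)$, and scale the norm of $H$ to satisfy (2.3). Give $u$ and the $O(J^d)$ real coefficients of $z$ independent standard normal priors.

For $f_0\in\mathcal F^\beta_+$, choose $l$ with $\|f_0-f_l\|_{C^{\beta'}}\le\rho$. Extend $f_0-f_l$ periodically by an operator bounded in both Hölder norms. A de la Vallée Poussin mean of the extension gives $p^*\in\mathcal T_J$ with
$$\sup|f_0-f_l-p^*|\le CJ^{-\beta},\qquad\|p^*\|_{C^{\beta'}}\le C\rho.$$
For small $\rho$ we have $S_jp^*\le1/(2L)$. The Fejér–Riesz theorem then provides $y_j^*$ with $|y_j^*|^2=1/(2L)-S_jp^*$. Let $z^*$ have $t_l=1$, $p_l=p^*$, $y_j=y_j^*$, and all other entries zero. Then $Q(z^*)=f_l+p^*=:f^*$.

The coefficients of $z^*$ are bounded, and $Q$ has a Lipschitz constant near $z^*$ that is polynomial in $n$. Hence $-\log\Pi(\|f-f^*\|\le1)\le CJ^d\log n$. The prior lies in a linear space of dimension $O(J^d)$. Lemma 3(i) gives $n\mathcal R\le C(J^d\log n+nJ^{-2\beta})$. Take $J\asymp(n/\log n)^{1/(2\beta+d)}$. ∎

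*Proof of Theorem 2(c).* Index the $J^d$ cells by $i\in\{1,\dots,J\}^d$. Write $i\to i'$ if $i'$ is obtained by raising one coordinate of $i$ by 1. Take independent standard normal variables $\theta_i$ and $\xi_{ii'}$, and put $t_{ii'}=\theta_{i'}-\theta_i-\xi_{ii'}^2$. With $\delta=n^{-2}$, define $f$ on cell $i$ as
$$\theta_i+(i_1+\dots+i_d)\Big(\delta+\delta^{-1}\sum_{j\to j'}t_{jj'}^2\Big).$$
This has degree four. Its increment along $i\to i'$ is at least $t_{ii'}+\delta+t_{ii'}^2/\delta\ge0$, so $f\in\mathcal C_1$.

Let $\theta_i^*$ be the values of the step function in (S.14), and let $\xi_{ii'}^*=(\theta_{i'}^*-\theta_i^*)^{1/2}$. If all variables are within $n^{-3}$ of these bounded targets, then $\|f-f^*\|\le1$ for large $n$. That event has probability at least $\exp(-CJ^d\log n)$. Lemma 3(i) gives $n\mathcal R\le C(J^d\log n+n/J)$. Take $J\asymp(n/\log n)^{1/(d+1)}$. ∎
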